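# Limits of Linear Synthesis for Switched Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization algorithms that reach their gradient oracle through a switched linear network are currently synthesized as linear, mode-scheduled controllers. This work determines how much linearity can cost against continuous nonlinear controllers. Objectives are smooth and strongly convex, the mode is measured, and rates hold uniformly in the dimension. Let $\Lambda$ be the spectral radius of the switching graph. For every graph with $\Lambda>1$, every condition number above one, and every $\theta\in(1,\sqrt\Lambda)$, we construct a network over which a continuous controller converges exponentially. Over the same network, every linear controller, of any order and with any memory of past modes, diverges at rate at least $\theta$ on some instance. The factor $\sqrt\Lambda$ is exact: on networks without algebraic loops that satisfy the regulator equation, a continuous controller with rate $\rho$ can be replaced by a restarted, path-dependent linear controller with any rate above $\sqrt\Lambda\rho$. The extremal networks have many oracle channels, but one channel already suffices to separate convergence from divergence. The upper bound fails for discontinuous controllers.

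## 1 Introduction

Delays, packet drops and crosstalk between an optimizer and its gradient oracle can be modeled by a switched linear network. Designing an optimization algorithm then means designing a controller for that network, with the gradient as an uncertain nonlinearity.

Robust control methods for algorithm analysis and synthesis were developed in [1, 2]. Miller, Scherer, Jakob and Iannelli [3] extend them to switched networks by combining a mode-dependent regulator equation with Zames–Falb filters. Later work treats composite problems [4] and transient performance under delay [5]. All of these designs are linear. The procedure of [3] could be refined through longer filters, higher controller orders, or path-dependent controllers [6], and the result would still be linear.

Several results suggest that this restriction is harmless. Without a network, the linear triple momentum method [7] has the best dimension-free rate of any deterministic first-order method [8]. Worst-case certificates for subspace-search methods transfer to fixed-step methods [9]. Nonlinear controllers do not improve the optimal $H_\infty$ performance of a time-invariant plant [10]. Nonlinear control is known to help under peak-to-peak criteria [11], and when time-varying parameters or delays are not measured [12, 13]. In [13], for instance, the nonlinear controller gains by inferring the hidden mode. We know of no earlier separation in the setting of [3], where the mode is measured and the uncertainty is one fixed gradient map.

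This work shows that linear controllers can fail completely in that setting, and that the possible loss is governed by the spectral radius $\Lambda$ of the switching graph. A controller must act before it learns which path the network will take. A nonlinear controller can use the observed gradient to spread its error over all future paths. A linear controller must fix that allocation before it sees the gradient.

For networks without algebraic loops that satisfy the regulator equation, the contributions are:

- For every graph with $\Lambda>1$, networks over which a continuous controller converges while all linear controllers diverge at a rate arbitrarily close to $\sqrt\Lambda$ (Theorem 4.4).
- For every such graph, a separation of convergence from divergence with a single oracle channel, the structure used in the examples of [3] (Theorem 4.5).
- A matching bound: path-dependent linear controllers lose at most a factor $\sqrt\Lambda$ in dimension-free rate against continuous controllers (Theorem 5.3). Section 6.2 shows that continuity cannot be dropped.

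## 2 Preliminaries

We fix notation and state the external results used below.

### 2.1 Notation

Signals are matrices with $d$ columns, and system matrices act on them from the left. This represents the Kronecker structure $P\otimes I_d$. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The $i$-th row of $a$ is $(a)_i$, the standard unit vectors are $e_i$, and $t_+=\max(t,0)$.

For $0<m<L<\infty$, the class $\mathcal S_{m,L}$ consists of the $m$-strongly convex functions $f:\mathbb R^{c\times d}\to\mathbb R$ with $L$-Lipschitz gradient. The minimizer of $f$ is $z^*$, and $c$ is the number of oracle channels. Set
$$\mu=\frac{L+m}{2},\qquad \Delta=\frac{L-m}{2},\qquad q=\frac{\Delta}{\mu},\qquad W(z)=\frac{\nabla f(z)-\mu z}{\Delta}.$$
A differentiable $f$ belongs to $\mathcal S_{m,L}$ exactly when $W$ is 1-Lipschitz. The gradient step $z\mapsto z-\nabla f(z)/\mu$ is then a $q$-contraction with fixed point $z^*$.

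### 2.2 Switching Graphs

A switching graph $\mathcal G=(\mathcal V,\mathcal E)$ is a finite directed graph in which every vertex has an outgoing edge. Paths may repeat vertices, and $\mathrm{Path}(\mathcal G)$ is the set of infinite paths. The spectral radius of the adjacency matrix is $\Lambda\ge1$. The number $M_T$ of paths with $T$ vertices satisfies $M_T^{1/T}\to\Lambda$, so $\log\Lambda$ is the entropy of the switching signals.

### 2.3 External Results

- **Kashin's theorem [14].** There is an absolute constant $C_0$ such that, for every $c\ge1$, some $F\in\mathbb R^{2c\times c}$ satisfies $F^\top F=I$ and $\|Fx\|_1\ge\sqrt{2c}\,\|x\|_2/C_0$ for all $x\in\mathbb R^c$.
- **Jung's theorem [15].** Four points of a Euclidean space with pairwise distances at most $D$ lie in a ball of radius $\sqrt{3/8}\,D$.
- **Interpolation [16, Theorem 4].** Finitely many triples $(\zeta_i,p_i,g_i)$ are points, gradients and values of a convex function with $(L-m)$-Lipschitz gradient if and only if
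$$g_i\ge g_j+\langle p_j,\zeta_i-\zeta_j\rangle+\frac{\|p_i-p_j\|^2}{2(L-m)}\qquad\text{for all } i,j. \tag{1}$$
- **Kakutani's theorem [17].** A set-valued self-map of a nonempty compact convex subset of $\mathbb R^n$ has a fixed point if its graph is closed and its values are nonempty and convex.

## 3 Switched Optimization Algorithms

### 3.1 Network Model

Following [3], a network $(P,\mathcal G)$ evolves in mode $r=s_k$ according to
$$\begin{pmatrix}x_{k+1}\\ z_k\\ y_k\end{pmatrix}=\begin{pmatrix}A_r&B_{r,1}&B_{r,2}\\ C_{r,1}&D_{r,11}&D_{r,12}\\ C_{r,2}&D_{r,21}&D_{r,22}\end{pmatrix}\begin{pmatrix}x_k\\ w_k\\ u_k\end{pmatrix},\qquad w_k=\nabla f(z_k), \tag{2}$$
where $s\in\mathrm{Path}(\mathcal G)$. The controller reads $y$ and chooses $u$.

**Assumption 1.** In each mode, $D_{r,11}=0$, $D_{r,22}=0$, and at least one of $D_{r,12}$ and $D_{r,21}$ is zero.

**Assumption 2.** There are matrices $\Pi_r,\Gamma_r$ with
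$$A_r\Pi_r+B_{r,2}\Gamma_r=\Pi_{r'},\qquad C_{r,1}\Pi_r+D_{r,12}\Gamma_r=I_c\qquad\text{for all }(r,r')\in\mathcal E. \tag{3}$$

Assumption 1 excludes algebraic loops for every controller. Equation (3) is the regulator equation required for synthesis in [3].

### 3.2 Controllers and Rates

A *controller* specifies, for each $d$ and each finite path $(s_0,\dots,s_k)$, a map
$$(y_0,\dots,y_k)\mapsto(u_k,\hat z_{k+1}).$$
Here $\hat z$ is an estimate of $z^*$ with $\hat z_0=0$. It plays the role of the internal model state in [3].

The controller is *continuous* or *affine* if all these maps are. It is *linear* if each map is left multiplication by a matrix independent of $d$. The dependence on the observed modes is arbitrary. Affine controllers therefore include those of [3], with any order and initial state, and their time-varying and path-dependent extensions.

Define the error $\tilde x_k=(x_k-\Pi_{s_k}z^*,\ \hat z_k-z^*)$. A controller has *rate* $\rho>0$ if there is a $\gamma$ such that
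$$\|\tilde x_k\|+\|z_k-z^*\|\le\gamma\rho^k\|\tilde x_0\| \tag{4}$$
for all $k$, $d$, $x_0$, $f\in\mathcal S_{m,L}$ and $s\in\mathrm{Path}(\mathcal G)$. Rates $\rho\ge1$ are allowed. The infimal rates of linear and of continuous controllers are $\rho_{\rm lin}$ and $\rho_{\rm cont}$. There is a constant $C_\Pi$, independent of $d$, with
$$C_\Pi^{-1}\|(x_0,z^*)\|\le\|\tilde x_0\|\le C_\Pi\|(x_0,z^*)\|.$$

**Problem 1.** Given $\mathcal G$, $m$ and $L$, find the smallest $C$ such that $\rho_{\rm lin}\le C\rho_{\rm cont}$ for all networks on $\mathcal G$ that satisfy Assumptions 1 and 2.

## 4 Lower Bounds for Linear Controllers

A controller *diverges at rate $\theta>1$* if, for $d=1$ and $x_0=0$, there are $f\in\mathcal S_{m,L}$ and $s\in\mathrm{Path}(\mathcal G)$ with $\limsup_k\|z_k-z^*\|^{1/k}\ge\theta$. If all affine controllers diverge at rate $\theta$, then $\rho_{\rm lin}\ge\theta$.

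### 4.1 Networks and Objectives

Our networks add a switched crosstalk term to the query point. Write $\chi_k=(z_k,w_k,u_k)$.

**Lemma 4.1.** *Let $b_k$ be a fixed linear function of $\chi_k,\dots,\chi_{k-\ell}$. Given matrices $N_j$ and matrix-valued functions $N'_j$, consider*
$$z_k=\sum_{j=1}^{\ell}\Big(N_j\chi_{k-j}+N'_j(s_{k-j},\dots,s_{k-1})\,b_{k-j}\Big),\qquad y_k=(z_k,w_k). \tag{5}$$
*Suppose there is a $\Gamma$ such that every constant signal $\chi^*=(z^*,0,\Gamma z^*)$ gives $b=0$ and $\sum_jN_j\chi^*=z^*$. Then (5) is realized by a network on $\mathcal G$ that satisfies Assumptions 1 and 2, with mode-independent $\Pi$ and $\Gamma$.*

*Proof:* The state holds $\chi_{k-1},\dots,\chi_{k-\ell}$ and a register $x^\pi$ for each path $\pi$ with at most $\ell$ vertices. The registers are updated by
$$x^{(r)}_{k+1}=\mathbf 1[s_k=r]\,b_k,\qquad x^{(\pi,r)}_{k+1}=\mathbf 1[s_k=r]\,x^\pi_k.$$
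A register indexed by a path with $j$ vertices thus holds $b_{k-j}$ if that path was just traversed, and zero otherwise. Hence $z_k$ is a linear function of the state. Placing $\chi^*$ in the delay line and zero in the registers solves (3). $\square$

If $x_0=0$, then (5) holds for all $k\ge0$, with zero signals at negative times. For general $x_0$ it holds for $k\ge2\ell$.

The nonlinear controllers in this section grow at most linearly in their measurements, uniformly in $d$. On any fixed initial time interval, all signals are therefore $O(\|\tilde x_0\|)$. To verify (4), it suffices to prove decay of $\chi_k-\chi^*$ and $\hat z_k-z^*$ after such an interval.

Hard objectives are built from local perturbations. A *bump* with center $\bar z$, radius $\varrho$ and unit direction $e$ is the function
$$z\mapsto\frac{\Delta\varrho^2}{8}\,\psi\Big(\frac{z-\bar z}{\varrho}\Big),\qquad \psi(\zeta)=\langle e,\zeta\rangle\,(1-\|\zeta\|^2)_+^2.$$

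**Lemma 4.2.** *The gradient of a bump equals $\Delta\varrho e/8$ at its center and vanishes outside its open ball. Adding to $\frac\mu2\|z-z^*\|^2$ a locally finite family of bumps, whose open balls are disjoint and avoid $z^*$, gives a member of $\mathcal S_{m,L}$ with minimizer $z^*$.*

*Proof:* The function $\psi$ is $C^1$, and $\nabla\psi(0)=e$. For $t=\|\zeta\|<1$ its Hessian is
$$-4(1-t^2)\big(e\zeta^\top+\zeta e^\top+\langle e,\zeta\rangle I\big)+8\langle e,\zeta\rangle\zeta\zeta^\top,$$
with matrices regarded as vectors. The operator norm is at most $12t-4t^3\le8$. Each bump therefore has a $\Delta$-Lipschitz gradient. So does the sum, as is seen by splitting any segment at the boundaries of the balls. $\square$

### 4.2 Networks with the Largest Loss

The next lemma is a matrix version of Kashin's representation [18]. It encodes a gradient by $2c$ coefficients that are all small.

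**Lemma 4.3.** *Let $F$ be as in Kashin's theorem. For each $d$ there is a continuous map $a:\mathbb R^{c\times d}\to\mathbb R^{2c\times d}$ with*
$$F^\top a(w)=w,\qquad \max_i\|(a(w))_i\|\le C_0\|w\|/\sqrt c.$$

*Proof:* Let $X\in\mathbb R^{c\times d}$, and let $g\in\mathbb R^d$ be standard Gaussian. Kashin's inequality, followed by Jensen's inequality for the vector of absolute values of $Xg$, gives
$$\sqrt{\tfrac2\pi}\sum_i\|(FX)_i\|=\mathbb E\|FXg\|_1\ge\frac{\sqrt{2c}}{C_0}\,\mathbb E\|Xg\|_2\ge\frac{\sqrt{2c}}{C_0}\sqrt{\tfrac2\pi}\,\|X\|.$$
By norm duality,
$$\min_{F^\top a=w}\max_i\|(a)_i\|=\max\Big\{\langle w,X\rangle:\sum_i\|(FX)_i\|\le1\Big\}\le\frac{C_0\|w\|}{\sqrt{2c}}.$$
Let $a(w)$ minimize $\max_i\|(a)_i\|^2+\|a\|^2/(2c)$ subject to $F^\top a=w$. The minimum is at most $C_0^2\|w\|^2/c$. It is the square of a quotient norm, so it is continuous in $w$. The minimizer is unique by strict convexity and is locally bounded, so it is continuous as well. $\square$

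**Theorem 4.4.** *Let $\Lambda>1$, $0<m<L$ and $\theta>1$.*

*(a) If $\theta<\sqrt\Lambda$, there is a network on $\mathcal G$ with finite impulse response for which $\rho_{\rm cont}<1$ and every affine controller diverges at rate $\theta$.*

*(b) If $\rho>q$ and $\theta<\rho\sqrt\Lambda$, there is a network on $\mathcal G$ for which $\rho_{\rm cont}\le\rho$ and every affine controller diverges at rate $\theta$.*

*Both networks satisfy Assumptions 1 and 2. Their number of channels $c$ depends on the data.*

*Proof:* **The network.** Choose a strongly connected component with spectral radius $\Lambda$. Its positive Perron vector gives an $\alpha>0$ such that, within the component, at least $\alpha\Lambda^{T-1}$ paths with $T$ vertices start at each vertex. Take $T\ge2$ so large that $c=\lfloor\alpha\Lambda^{T-1}/2\rfloor\ge2$. Give each path $\pi$ with $T$ vertices a label $\iota(\pi)\in\{1,\dots,2c\}$. Do so in such a way that every label occurs within the component from every starting vertex there.

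Split the input as $u_k=(\xi_k,v_k)$, with $c$ and $2c$ rows. Let $\nu=0$ in case (a) and $\nu=1$ in case (b). Define
$$t_k=z_k-w_k/\mu,\qquad b_k=Fw_k+(I-FF^\top)v_k,\qquad \beta=\frac{32\,\theta^T(\theta+1)}{\Delta(\theta-1)},$$
$$z_{k+T}=\xi_k+\nu\,t_{k+T-1}+\beta e_1\,(b_k)_{\iota(s_k,\dots,s_{k+T-1})}. \tag{6}$$
The controller can select any $b_k$ with $F^\top b_k=w_k$. The later modes determine which row of $b_k$ disturbs the query. Lemma 4.1 applies with $\Gamma z^*=((1-\nu)z^*,0)$. For $\nu=0$ the impulse response is finite.

**The continuous controller.** Choose $\xi_k=(1-\nu)t_k$, $v_k=a(w_k)$ and $\hat z_{k+1}=t_k$. Then $b_k=a(w_k)$. With $R_k=\|z_k-z^*\|$, Lemma 4.3 gives
$$R_{k+T}\le(1-\nu)qR_k+\nu qR_{k+T-1}+\epsilon_TR_k,\qquad \epsilon_T=\frac{\beta C_0L}{\sqrt c}=O\big((\theta/\sqrt\Lambda)^T\big).$$
In case (a), take $T$ with $q+\epsilon_T<1$, which yields the rate $(q+\epsilon_T)^{1/T}$. In case (b), take $T$ with $q/\rho+\epsilon_T\rho^{-T}\le1$, which yields the rate $\rho$. The errors in $w_k$, $u_k$ and $\hat z_{k+1}$ are $O(R_k)$, so (4) holds.

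**Divergence.** Fix an affine controller, $d=1$ and $x_0=0$. Start in the chosen component with $f=\frac\mu2\|z-z^*\|^2$ and $z^*=e_1$. Call a time $k$ a *record* if $R_k\ge\theta^{k-j}R_j$ for all $j<k$. Time $0$ is a record, with $R_0=1$. Given a record $k$, we add one bump and continue the path from $s_k$ so that another record occurs in $(k,k+T]$.

The bump has center $z_k$ and radius $\varrho=R_k(\theta-1)/(\theta+1)$. Its open ball lies in the shell
$$\frac{2R_k}{\theta+1}<\|z-z^*\|<\frac{2\theta R_k}{\theta+1}.$$
Earlier queries satisfy $R_j\le R_k/\theta$, so they lie outside this shell. The shells of distinct records are disjoint. We may therefore change $w_k$ by any $\delta$ with $\|\delta\|=\Delta\varrho/8$ without changing the past.

Since the controller is affine, the first coordinate of $\xi_k$ changes by $h\delta$, and $b_k$ changes by $U\delta$. The row vector $h$ and the matrix $U$ depend only on $s_0,\dots,s_k$, and $F^\top U=I$. With $\mathbf 1$ the all-ones column,
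$$\|\mathbf 1h+\beta U\|\ge\|F^\top\mathbf 1h+\beta I\|\ge\beta\sqrt{c-1},$$
because the middle matrix acts as $\beta I$ on $\ker h$. Some row $i$ consequently satisfies
$$\|h+\beta(U)_i\|\ge\beta\sqrt{(c-1)/(2c)}\ge\beta/2.$$
Take $\delta$ parallel to this row. One of its two signs gives
$$\|\xi_k+\beta e_1(b_k)_i-(1-\nu)z^*\|\ge\beta\Delta\varrho/16=2\theta^TR_k.$$

Now follow a path in the component with label $i$. If no record occurs in $(k,k+T)$, then $R_{k+T-1}\le\theta^{T-1}R_k$, and (6) gives
$$R_{k+T}\ge2\theta^TR_k-q\theta^{T-1}R_k\ge\theta^TR_k.$$
In that case $k+T$ is a record. In either case, keep the path up to the first new record and repeat the construction there.

The shells tend to infinity. By Lemma 4.2, the construction defines one $f\in\mathcal S_{m,L}$ and one infinite path, with $R_k\ge\theta^k$ at infinitely many times. $\square$

**Remark 1.** Neither Zames–Falb filters nor Lyapunov functions enter this argument, and (3) has a mode-independent solution. No better certificate or more general regulator equation can make a linear design converge on these networks.

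### 4.3 Networks with One Oracle Channel

The number of channels in (6) grows with $T$. A smaller separation persists for $c=1$, where the divergent instances are functions of one real variable.

**Theorem 4.5.** *Let $\Lambda>1$ and $0<m<L$. There are a $\theta>1$ and a network on $\mathcal G$ with $c=1$, satisfying Assumptions 1 and 2, for which $\rho_{\rm cont}<1$ and every affine controller diverges at rate $\theta$.*

*Proof:* **A code in the graph.** Since $\Lambda>1$, some vertex has two distinct first-return loops $\mathsf a$ and $\mathsf b$. Call the closed paths
$$\mathsf{aaab}\,\mathsf w\,\mathsf b,\qquad \mathsf w\in\{\mathsf{ab},\mathsf{ba}\}^n,$$
*codewords*. There are $2^n$ of them, all with the same number $B$ of edges, and $B$ is affine in $n$.

Every occurrence of a codeword starts at a loop boundary. Within a codeword, $\mathsf{aaa}$ appears only at the start, and the last loop is $\mathsf b$. Distinct occurrences in any path therefore start at least $B$ steps apart.

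Set $J=55$ and $T=2B$, and take $n$ so large that $B\ge2J$ and $2^n\ge T+5$. Label the codewords by $0,\dots,T+4$, using every label.

**The network.** Let $u_k=(\xi_k,v_k)$ and $W_k=(w_k-\mu z_k)/\Delta$. Let $\delta_k$ have the three rows $W_{k-i+1}-W_{k-i}$, $i=1,2,3$. The row vectors
$$V_1=(1,1,1),\quad V_2=(1,-1,-1),\quad V_3=(-1,1,-1),\quad V_4=(-1,-1,1)$$
sum to zero, and any two of them differ in exactly two entries. Define $b_{k,0}=0$ and
$$b_{k,i}=\tfrac25(V_i\delta_k-v_k)\quad(1\le i\le4),\qquad b_{k,5+j}=12T(\xi_{k-j}-\xi_{k-j-1})\quad(0\le j<T).$$
Put $h_k=b_{k,i}$ if $(s_k,\dots,s_{k+B})$ is a codeword with label $i$, and $h_k=0$ if it is not a codeword. The query is
$$z_k=\xi_{k-T}+\sum_j\big(J-|k-T-j|\big)_+\,h_j. \tag{7}$$
Each codeword produces a triangular pulse, and different pulses do not overlap. Only modes before time $k$ enter (7), so Lemma 4.1 applies with $\Gamma z^*=(z^*,0)$.

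**The continuous controller.** Call $k$ *clean* if no codeword starts at a time $j$ with $|k-T-j|<J$. This is known from the observed modes. Among any $2J$ consecutive times, at least one is clean.

Set $\xi_k=z_k-w_k/\mu$ at clean times and $\xi_k=\xi_{k-1}$ otherwise. Set $\hat z_{k+1}=\xi_k$. Let $v_k$ be the center of the smallest ball containing $V_1\delta_k,\dots,V_4\delta_k$. The controller uses zero for signals at negative times. The center depends continuously on the four points and lies in their convex hull.

At clean times $z_k=\xi_{k-T}$, so $\xi_k\to z^*$ exponentially, whatever the values of $h$. Let $D_k$ be the largest of the last three increments $\|z_l-z_{l-1}\|$. The four points $V_i\delta_k$ have diameter at most $4D_k$. Jung's theorem gives
$$\|b_{k,i}\|\le\tfrac{2\sqrt6}{5}D_k\qquad(1\le i\le4).$$
By (7), each increment of $z$ is an increment of $\xi$ plus at most one term $\pm h_j$. Thus, for constants $\gamma_1$ and $\rho_1<1$ independent of the instance and of $d$,
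$$\|h_k\|\le\tfrac{2\sqrt6}{5}\max_{k-2T\le j<k}\|h_j\|+\gamma_1\rho_1^k\|\tilde x_0\|.$$
Since $2\sqrt6<5$, the signal $h$ decays exponentially. So do $z-z^*$, $w$ and $v$, which proves $\rho_{\rm cont}<1$.

**Divergence.** Fix an affine controller, $d=1$ and $x_0=0$. We construct a continuous, piecewise affine $f'$ with $f'(0)=1$. Its slope is $\mu$ except on intervals selected below.

At each time $jT$, the path starts a codeword whose label maximizes $|b_{jT,i}|$. It then follows a codeword with label $0$. No other codewords occur in this path. Write $H_j=|h_{jT}|$. Since $W_0=1/\Delta$ and $W_{-1}=0$, the numbers $V_i\delta_0$ are not all equal, so $H_0>0$.

Suppose $H_i\ge1.1H_{i-1}$ for $1\le i\le j$. Put $H=H_j$ and $k=(j+1)T$. Assume $h_{jT}>0$, the other case being symmetric. The choice of labels ensures that, for $l\le jT$,
$$|\xi_l-\xi_{l-1}|\le H/12,\qquad|\xi_l|\le\tfrac1{12}\sum_{i\le j}H_i\le H.$$
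The queries up to time $k$ are already determined. By (7),
$$|z_l|\le H+JH/1.1=51H\quad(l\le k-J),$$
$$z_l-z_{l-1}\ge\tfrac{11}{12}H\quad(k-J<l\le k),\qquad z_{k-3}\ge(J-4)H=51H.$$
Hence no query before time $k-3$, and no previously selected interval, extends to the right of $z_{k-3}$.

For any $\varepsilon\in\{\pm1\}^3$, we may give $f'$ the slope $\mu+\varepsilon_i\Delta$ on $[z_{k-i},z_{k-i+1}]$, $i=1,2,3$. This leaves $w_0,\dots,w_{k-3}$ unchanged. If $d_i$ are the lengths of these intervals, then $\delta_k=(\varepsilon_id_i)_i$, and $v_k$ is an affine function $v^0+\langle v^1,\varepsilon\rangle$. For $\varepsilon=\pm V_i$,
$$\pm(V_i\delta_k-v_k)=d_1+d_2+d_3\mp v^0-\langle v^1,V_i\rangle.$$
The average over these eight choices is $d_1+d_2+d_3\ge11H/4$. One choice therefore gives $H_{j+1}\ge\frac25\cdot\frac{11}4H=1.1H$.

The selected intervals tend to infinity, and all slopes lie in $[m,L]$. The induction thus defines $f\in\mathcal S_{m,L}$ with $|z_{(j+1)T}|\ge51\cdot1.1^jH_0$. Take $\theta=1.1^{1/T}$. $\square$

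## 5 Linear Controller Synthesis

We now show that the factor in Theorem 4.4 cannot be increased. We compare controllers over a finite horizon, and then restart by means of the regulator equation.

### 5.1 Finite-Horizon Comparison

The proof uses the Gram matrices of performance estimation [16], purified outputs [19], and a continuous version of the resisting oracle of [20]. The last of these needs the following lemma.

**Lemma 5.1.** *Let $X\subset\mathbb R^n$ be compact and convex. Let $O:X\to\mathbb R^{i\times d}$ and $V:X\to\mathbb R^{i'\times d}$ be continuous, with $OO^\top=I$. If $d\ge n+i+i'+j$ and $\eta>0$, there is a continuous $E:X\to\mathbb R^{j\times d}$ with*
$$EE^\top=I,\qquad OE^\top=0,\qquad\|VE^\top\|\le\eta.$$

*Proof:* Approximate the stack of $O$ and $V$ uniformly by a polynomial map $Z$. The matrices without full row rank form a finite union of manifolds of codimension at least $d-i-i'+1>n$. Their differences with the values of $Z$ therefore form a null set. After an arbitrarily small constant perturbation, $Z$ has full row rank everywhere.

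The kernels of $Z$ form a vector bundle of rank at least $j$ over the compact contractible set $X$. This bundle is trivial, so there is a continuous $E_0$ with $j$ orthonormal rows and $ZE_0^\top=0$. If the approximation is close enough, Gram–Schmidt orthonormalization of $E_0(I-O^\top O)$ gives $E$. $\square$

**Lemma 5.2.** *Let Assumptions 1 and 2 hold, and let a continuous controller satisfy (4). For every $T\ge1$ and $\Omega>C_\Pi\gamma\rho^T\sqrt{M_T}$, there is a linear controller with $\|\tilde x_T\|\le\Omega\|(x_0,z^*)\|$ for all $d$, $f$, $s$ and $x_0$.*

*Proof:* Suppose that there is no such linear controller.

**Step 1: parametrization.** Let $\mathcal T$ be the set of paths with between $1$ and $T$ vertices, ordered by the prefix relation $\le$. Its $M_T$ maximal elements are the *leaves*. For $\sigma=(s_0,\dots,s_k)$, write
$$\zeta_\sigma=z_k-z^*,\qquad p_\sigma=w_k-m\zeta_\sigma,\qquad \alpha_\sigma=(u_k,\hat z_{k+1}).$$
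By (3), $\Pi_{s_T}$ is determined by $s_{T-1}$. The final error can therefore be indexed by a leaf $s$, and we denote it by $\tilde x_s$.

Stack $x_0$, $z^*$ and all $p_\sigma$ into a matrix $\omega$ with $N$ rows. Substitute $w_k=m\zeta_\sigma+p_\sigma$ into the linear equations in (2). All $\zeta_\sigma$, $y_\sigma$ and $\tilde x_s$ become linear functions of $\omega$ and of the actions $\alpha$ along the path. Their coefficients depend only on the network, $m$ and $T$.

By Assumption 1, $y_\sigma$ depends only on strictly earlier actions, whose contribution the controller can subtract. Let $Y_\sigma\omega$ stack the resulting purified outputs along $\sigma$. By forward substitution, controllers correspond to rules
$$\alpha_\sigma=K_\sigma(Y_\sigma\omega).$$
This correspondence preserves continuity and linearity. From now on, $K_\sigma$ denotes the given continuous controller. Linear controllers have the form $\alpha_\sigma=Q_\sigma Y_\sigma\omega$, where $Q=(Q_\sigma)_\sigma$ is arbitrary.

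**Step 2: hard instances for linear controllers.** Let $X$ be the set of positive semidefinite $N\times N$ matrices with trace one. Define $\mathcal B(Q)$ as the set of $G=\omega\omega^\top\in X$ for which the signals generated by $\omega$ and $Q$ have two properties:

1. There are numbers $g_\sigma$ such that (1) holds on $\mathcal T\cup\{*\}$, with $(\zeta_*,p_*,g_*)=(0,0,0)$.
2. The sum over all leaves satisfies $\sum_s\|\tilde x_s\|^2\ge\Omega^2\|(x_0,z^*)\|^2$.

These inequalities are linear in $(G,g)$ and continuous in $Q$. They imply $0\le g_\sigma\le\langle p_\sigma,\zeta_\sigma\rangle$, so $\mathcal B$ has convex values and a closed graph.

Each value is also nonempty. By supposition, $Q$ violates the desired bound for some $f$, $x_0$ and leaf. Run $Q$ with this $f$ and $x_0$ along all leaves, and rescale the resulting nonzero $\omega$.

**Step 3: a fixed point.** Let $n_y$ and $n_\alpha$ be the numbers of rows of a measurement and of an action. Fix $d=N^2+T(n_y+n_\alpha)$ and $\eta>0$. For $G\in X$, let $S_\sigma(G)$ be the lower triangular Cholesky factor of $Y_\sigma GY_\sigma^\top+\eta^2I$. It is continuous and invertible, and $S_\tau$ is its leading block for $\tau\le\sigma$.

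Recursively along $\mathcal T$, construct continuous matrices $O_\sigma(G)$ with orthonormal rows in $\mathbb R^d$, and set
$$\alpha_\sigma(G)=K_\sigma(S_\sigma O_\sigma).$$
The matrix $O_\sigma$ is obtained by appending $n_y$ rows $E_\sigma$ to the matrix of the parent path, which is empty for a one-vertex path. By Lemma 5.1, these rows can be chosen with
$$\|\alpha_\tau E_\sigma^\top\|\le\eta\qquad\text{for all }\tau<\sigma. \tag{8}$$
The matrices $Q_\sigma(G)=\alpha_\sigma O_\sigma^\top S_\sigma^{-1}$ are continuous in $G$. Kakutani's theorem provides a $G\in\mathcal B(Q(G))$. Fix this $G$.

**Step 4: realization along a leaf.** Fix a leaf $s$. In a Euclidean space of dimension $N+Tn_y$, choose $\omega$ and a perturbation $\nu$ whose stack has Gram matrix $\operatorname{diag}(G,\eta^2I)$. The rows of $Y_s\omega+\nu$ are independent and have Gram matrix $S_sS_s^\top$.

Embed this space isometrically in $\mathbb R^d$ so that $Y_s\omega+\nu=S_sO_s$. The complement of these rows has dimension $N$. By the choice of $d$, we can send it to a subspace orthogonal to the rows of $O_s$ and of all $\alpha_\sigma$, $\sigma\le s$. With $\nu_\sigma$ the leading rows of $\nu$,
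$$\alpha_\sigma=K_\sigma(Y_\sigma\omega+\nu_\sigma),\qquad\|\nu_\sigma\|\le\eta\sqrt{Tn_y}. \tag{9}$$

Let $\mathcal P$ be the orthogonal projector onto the row space of $\omega$. Decompose
$$\alpha_\sigma=Q_\sigma(Y_\sigma\omega+\nu_\sigma)+\alpha_\sigma(I-O_\sigma^\top O_\sigma).$$
The last term is orthogonal to the rows of $O_\sigma$ and to the embedded complement. By (8), its component along each later block of $O_s$ has norm at most $\eta$. Since $\nu\mathcal P=0$,
$$\|\alpha_\sigma\mathcal P-Q_\sigma Y_\sigma\omega\|\le\sqrt T\,\eta. \tag{10}$$

Consider the signals $\zeta_\sigma$ and $\tilde x_s$ generated by $\omega$ and the actions (9). By (10), their projections differ by $O(\eta)$ from the signals generated by $\omega$ and $Q$. The constant here does not depend on $Q$.

The points $\zeta_i$ enter (1) only through inner products with $p_j=p_j\mathcal P$, and $\|\omega\|=1$. Hence (1) holds up to $O(\eta)$ on $\{\sigma\le s\}\cup\{*\}$. Projection does not increase norms, so carrying out this construction for every leaf gives
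$$\Big(\sum_s\|\tilde x_s\|^2\Big)^{1/2}\ge\Omega\|(x_0,z^*)\|-O(\eta). \tag{11}$$
The norm on the right is determined by $G$, so it is the same for all leaves.

**Step 5: the limit.** The dimension $d$ does not depend on $\eta$. Let $\eta\to0$ along a sequence on which the matrices $\omega$ of all leaves converge. By (9) and continuity, the actions converge to $K_\sigma(Y_\sigma\omega)$. Since $0\le g_\sigma\le\langle p_\sigma,\zeta_\sigma\rangle+O(\eta)$, the numbers $g_\sigma$ converge along a subsequence.

In the limit, (1) holds exactly along each leaf, and (11) holds without its error term. For each leaf, take an interpolating function $g$ and set
$$f(z)=g(z-z^*)+\tfrac m2\|z-z^*\|^2.$$
Then $f\in\mathcal S_{m,L}$ has minimizer $z^*$, and the limit signals are the trajectory of the continuous controller on this instance.

If $\|(x_0,z^*)\|=0$, then (4) forces $\zeta_\sigma=0$, and hence $p_\sigma=0$, along every leaf. This contradicts $\operatorname{tr}G=1$ for the common limiting Gram matrix. Otherwise (4) and (11) give $\Omega\le C_\Pi\gamma\rho^T\sqrt{M_T}$, which contradicts the choice of $\Omega$. $\square$

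### 5.2 Regulation and Restarts

**Theorem 5.3.** *Under Assumptions 1 and 2,*
$$\rho_{\rm cont}\le\rho_{\rm lin}\le\sqrt\Lambda\,\rho_{\rm cont}.$$
*Every rate above $\sqrt\Lambda\,\rho_{\rm cont}$ is attained by a finite-order linear controller that restarts periodically and whose matrices depend on the modes observed since the last restart.*

*Proof:* The first inequality is immediate. Let a continuous controller have rate $\rho$, and let $\rho'>\sqrt\Lambda\rho$. Since $M_T^{1/T}\to\Lambda$, Lemma 5.2 provides a horizon $T$ and a linear controller with
$$\|\tilde x_T\|\le(\rho')^T\|\tilde x_0\|.$$

At time $jT$, store $\bar z=\hat z_{jT}$ and restart this controller in the coordinates
$$x'=x-\Pi_r\bar z,\quad u'=u-\Gamma_r\bar z,\quad y'=y-C_{r,2}\Pi_r\bar z,\quad z'=z-\bar z,\quad\hat z'=\hat z-\bar z,$$
where $r$ is the current mode. By (3), these signals satisfy (2) for the objective $f(\cdot+\bar z)$. The error $\tilde x$ is unchanged, and $\hat z'_{jT}=0$. Therefore
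$$\|\tilde x_{(j+1)T}\|\le(\rho')^T\|\tilde x_{jT}\|.$$
Each block involves finitely many matrices and an $L$-Lipschitz gradient. The errors within a block are thus $O(\|\tilde x_{jT}\|)$, uniformly in $d$. This proves (4) with rate $\rho'$. $\square$

This controller has the mode-dependent form of [3] on the lifted graph whose vertices are the paths with at most $T$ vertices. Theorems 4.4(a) and 5.3 together solve Problem 1.

**Corollary 1.** *For every graph with $\Lambda>1$ and all $0<m<L$, the smallest constant in Problem 1 is $\sqrt\Lambda$.*

## 6 Examples

### 6.1 Standard Switching Graphs

The table evaluates Corollary 1 for three graphs from [3]. Each entry is the worst case over all admissible networks with that graph. It makes no claim about the particular networks simulated in [3].

| Switching graph | $\Lambda$ | Smallest $C$ in Problem 1 |
|---|---|---|
| Four-mode ring with self-loops | $2$ | $\sqrt2$ |
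| Four delays with $\lvert h_{k+1}-h_k\rvert\le1$ | $(3+\sqrt5)/2$ | $(1+\sqrt5)/2$ |
| Unrestricted delay in $\{0,\dots,H_{\max}\}$, $H_{\max}\ge1$ | $H_{\max}+1$ | $\sqrt{H_{\max}+1}$ |

Consider the ring with $L/m<3+2\sqrt2$, so that $q<1/\sqrt2$. By Theorem 5.3, a continuous controller with rate below $1/\sqrt2$ guarantees that a convergent linear controller exists. For every $\rho\in(1/\sqrt2,1)$, Theorem 4.4(b) gives a network with $\rho_{\rm cont}\le\rho$ on which all linear controllers diverge.

### 6.2 A Discontinuous Controller

The last example shows that Theorem 5.3 needs continuity.

**Theorem 6.1.** *For all $0<m<L$, there is a network on a directed cycle, with $c=1$ and satisfying Assumptions 1 and 2, for which $\rho_{\rm cont}=\rho_{\rm lin}>1$ and a discontinuous controller has a rate below one.*

*Proof:* Let $n=2^{16}$, and let $\mathsf H\in\{\pm1\}^{n\times n}$ be a Hadamard matrix. The cycle has $5n$ modes. The network stores two signals $\xi,h$ and the data of the current period. The controller measures $y=(x,w)$. A period has four stages:

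1. The network queries $\xi$, and then $\xi+(2n+j)h$ for $j=1,\dots,2n$. It forms $p=\mathsf H\delta$, where $\delta$ has the rows
$$\delta_j=W(\xi+(2n+2j)h)-W(\xi+(2n+2j-1)h),\qquad j=1,\dots,n.$$
2. The network queries $o_i=\xi+2n(i+2)h$ for $i=1,\dots,n$.
3. The controller submits $n-1$ points at once. After these are queried, it submits $v$ and the next value of $\xi$.
4. The network queries all $o_i+p_i$, updates $\xi$, and replaces $h$ by
$$h^+=\frac1{2\sqrt n}\Big(\sum_i\big[W(o_i+p_i)-W(o_i)\big]-v\Big).$$

All these operations are linear in the stored signals and the gradients. Commands are stored before use, so Assumption 1 holds. Taking all points equal to $z^*$ and $h=v=0$ solves (3).

**The discontinuous controller.** Since $\sum_i\|p_i\|^2\le n^2\|h\|^2$, some index $i_0$ has $\|p_{i_0}\|\le\sqrt n\|h\|$. The controller submits the points $o_i+p_i$ with $i\ne i_0$, and uses $v$ to cancel their terms. This gives $\|h^+\|\le\|h\|/2$. It updates $\xi$ by a gradient step, and it outputs zero during an incomplete first period. With $\hat z$ equal to the latest $\xi$, it has rate $\max(q,1/2)^{1/(5n)}$.

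**Linear controllers.** Fix a linear controller. Start with $z^*=\xi=0$, a unit vector $h$, and $f=\frac\mu2\|z\|^2$. At the start of each period, we maintain a unit vector $e$ with three properties:

- $R=\langle h,e\rangle$ is positive.
- The point $\xi$ and all earlier queries are orthogonal to $e$.
- All earlier bumps are centered at earlier queries and have radius at most $2nR$.

Take two new orthonormal directions $e',e''$, orthogonal to all data so far. Place bumps of radius $R$ at the points $\xi+(2n+2j)h$, with directions $\varepsilon_je'$ and signs $\varepsilon_j$ to be chosen. Their $e$-coordinates show that their open balls are disjoint. They also avoid the earlier bumps, the earlier queries, and the other queries of stages 1 and 2. Thus $\delta_j=\varepsilon_jRe'/8$.

The controller acts by left multiplication, so the $e$-coordinates of its $n-1$ points do not depend on $\varepsilon$. For some $i$, none of them lies in the open interval of radius $nR$ around $\langle o_i,e\rangle=2n(i+2)R$. Choose $\varepsilon$ as row $i$ of $\mathsf H$. Then $p_i=nRe'/8$, and $p_j=0$ for $j\ne i$.

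Add a bump with center $o_i+p_i$, radius $nR/8$ and direction $e''$. Its open ball avoids all other bumps and all other queries so far. The submitted $v$ and the next $\xi$ are orthogonal to $e''$, so
$$\langle h^+,e''\rangle=\frac1{2\sqrt n}\cdot\frac{nR}{64}=2R.$$
The three properties now hold with $e''$ and $2R$.

By Lemma 4.2, for every $j$ there is an instance with $d=2j+1$ on which $\|h\|\ge2^j$ after $j$ periods. Hence $\rho_{\rm lin}\ge2^{1/(5n)}$. A cycle has $\Lambda=1$, so Theorem 5.3 gives $\rho_{\rm cont}=\rho_{\rm lin}$. $\square$

## 7 Conclusion

This paper determined the largest loss in dimension-free rate that linear controllers can incur against continuous controllers over a switched network. Under Assumptions 1 and 2, the loss factor is the square root of the spectral radius of the switching graph. Every graph with positive entropy carries networks over which exponential convergence is possible, although no linear controller converges. Removing all conservatism from a linear synthesis procedure would not close this gap.

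The separating networks were built for this purpose, and the linear controller of Theorem 5.3 comes from an existence argument. Open problems include the exact loss factor for one oracle channel, the largest advantage of discontinuous controllers, and tractable synthesis of nonlinear switched optimization algorithms.
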